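# Graphical Utility from Rankings, with Guarantees: An Ordinal Hammersley–Clifford Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Utilities and rewards over many attributes are commonly modeled as sums of local terms, one for each clique of an interaction graph. The known justifications of this model rely on lotteries, on strength of preference, or on cancellation axioms. Debreu's theorem shows that, for three or more attributes with no interactions, independence of rankings is enough. We determine exactly which graphs share this property. We work with continuous, non-satiated preferences whose indifference classes are zig-zag connected, a class that includes all continuous, strictly increasing preferences on open boxes. For an incomplete graph, we prove that the Markov property of the rankings guarantees a clique-additive utility **if and only if the complement of the graph is connected and contains an odd cycle**. The utility is then unique up to a positive affine map. No smoothness is needed. For example, rankings that are Markov in time must come from a sum of transition rewards once the horizon is at least five, and need not at horizons three and four. The proof applies the disentanglement calculus of Shu et al. (2020) inside an indifference class.

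## 1 Introduction

Many preferences concern objects whose attributes interact only locally. A diner may care whether each day's meal goes well with the previous one, and an agent may be rewarded for each transition along a trajectory. The standard model of such preferences is the *generalized additive* utility

$$U(x)=\sum_{K\text{ a clique of }G}U_K(x_K),$$

where the graph $G$ records which attributes interact (Fishburn, 1967; Bacchus & Grove, 1995; Gonzales & Perny, 2004).

When the numbers $U(x)$ are observable, the Hammersley–Clifford theorem says when this model holds: it suffices to test each non-adjacent pair of attributes for interaction. Rankings, however, reveal a utility only up to an increasing transformation, and such transformations destroy additivity. Debreu (1960) and Gorman (1968) showed how to recover an additive scale from independence of rankings when the terms involve disjoint sets of attributes. For overlapping cliques, existing axiomatizations use richer observations or impose additional cancellation axioms (Appendix A). To our knowledge, it has not been determined for which graphs independence of rankings suffices.

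We answer this question with an idea from weakly supervised disentanglement. Shu et al. (2020) describe what paired observations guarantee in terms of invariance under changes to a subset of factors. They then combine these invariances by union and intersection rules, which remain valid for dependent factors if the support is *zig-zag connected*. An indifference class is a support of this kind, since the attributes on it must compensate one another. We use the calculus to show that the rule by which two non-interacting changes combine is the same throughout an indifference class. An additive scale follows.

We make four contributions.

1. We give a calculus on indifference classes and use it to show that the pairwise and global Markov properties of rankings are equivalent.
2. We characterize the graphs for which these properties guarantee a clique-additive utility (Theorem 1).
3. For connected bipartite complements, we show under a solvability assumption that there is only one way for additivity to fail (Theorem 2).
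4. We give one extra axiom that restores additivity on every graph (Theorem 3), and we show that zig-zag connectedness cannot be dropped (Theorem 4).

## 2 From Cardinal to Ordinal Observations

Let $V=\{1,\dots,n\}$ index the attributes. Attribute $i$ takes values in a nonempty path-connected space $X_i$, and an alternative is a point of $X=\prod_iX_i$. An oracle holds a continuous function $u:X\to\mathbb R$ and reveals only whether $u(x)\ge u(y)$. We call $u(x)$ the *level* of $x$, and we write $x\sim y$ when $u(x)=u(y)$.

For $\xi\in X_i$, let $x[\xi]$ denote $x$ with its $i$th attribute replaced by $\xi$. We write $x[\xi,\eta]$ when two different attributes are replaced. The levels reachable by changing attribute $i$ form an interval,

$$L_i(x)=\{u(x[\xi]):\xi\in X_i\}.$$

We call $u$ **regular** if it satisfies the following two assumptions.

**Assumption 1 (no satiation).** Every $L_i(x)$ is open. Equivalently, each attribute can always be made both better and worse.

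**Assumption 2 (zig-zag connected indifference classes).** Let $I,J\subseteq V$ intersect, and let $x\sim y$ agree outside $I\cup J$. Then there is a finite chain $x=z^0\sim z^1\sim\dots\sim z^T=y$ in which consecutive terms agree outside $I$ or agree outside $J$.

Neither assumption mentions a graph. Both hold in two standard settings (Lemma 1).

**Monotone preferences.** Each $X_i$ is an open real interval, and $u$ is strictly increasing in each attribute.

**Solvable preferences.** The range $u(X)$ is open, and $L_i(x)=u(X)$ for all $i$ and $x$.

Throughout, $G$ is a simple graph on $V$ and $\bar G$ is its complement. A *non-edge* is an edge of $\bar G$. We write $D_k$ for the set of neighbors of $k$ in $\bar G$, that is, the attributes that do not interact with $k$.

## 3 Defining Ordinal Markov Properties

### 3.1 Consistency of Rankings

Consider the diner again, and fix the meals from Wednesday onward. If only consecutive meals interact, the ranking of Monday–Tuesday menus should stay the same when Friday's meal is replaced. We formalize this as follows.

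**Consistency.** For disjoint $A,B\subseteq V$, write an alternative as $(a,b,c)$, where $c$ lists the attributes outside $A\cup B$. We say that $C(A;B)$ holds if, for all $a,a',b,b',c$,

$$u(a,b,c)\ge u(a',b,c)\iff u(a,b',c)\ge u(a',b',c).$$

We compare three properties of $u$ relative to $G$.

**Pairwise Markov (P).** $C(\{i,j\};\{k\})$ holds for all $k$ and all $i,j\in D_k$, including $i=j$.

**Global Markov (G).** $C(A;B)$ holds whenever $A$ and $B$ are disjoint and no edge of $G$ joins them.

**Factorization (F).** There is a strictly increasing $\varphi$ such that $\varphi\circ u=\sum_KU_K(x_K)$, the sum being over the cliques of $G$.

Under (F), if no edge joins $A$ and $B$, then $\varphi\circ u$ has the form $U_1(a,c)+U_2(b,c)$. Hence (F) $\Rightarrow$ (G) $\Rightarrow$ (P). Our question is when these implications reverse.

### 3.2 Combination Rules

Assume (P), and fix an alternative $x$ and a non-edge $ik$. The level reached by changing both attributes depends only on the levels reached by changing each alone (Lemma 3). We can therefore define the **combination rule** $F^x_{ik}:L_i(x)\times L_k(x)\to\mathbb R$ by

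$$F^x_{ik}\big(u(x[\xi]),\,u(x[\eta])\big)=u(x[\xi,\eta]),\qquad \xi\in X_i,\ \eta\in X_k. \tag{1}$$

If $u$ itself is clique-additive, then $F^x_{ik}(a,b)=a+b-u(x)$. To prove (F), we must find a single change of scale that puts all combination rules in this form at once.

## 4 A Calculus on Indifference Classes

Let $h$ be any map defined on $X$. We say that $R(I;h)$ holds if $h(x)=h(y)$ whenever $x\sim y$ and the two alternatives agree outside $I$. This is the restrictiveness property of Shu et al. (2020), with an indifference class in place of the support.

> **Calculus for regular preferences**
>
> **Union of contexts.** $\quad C(A;B)\wedge C(A;B')\implies C(A;B\cup B')$.
>
> **Union of rankings.** If $A\cap A'\neq\varnothing$, then $\quad C(A;B)\wedge C(A';B)\implies C(A\cup A';B)$.
>
> **Union of invariances.** If $I\cap J\ne\varnothing$, then $\quad R(I;h)\wedge R(J;h)\implies R(I\cup J;h)$.
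>
> **Markov properties.** $\quad$ (P) $\iff$ (G).

The third rule can also be read as an intersection rule. Suppose that $h(x)$ is determined by $(u(x),x_S)$ and also by $(u(x),x_T)$, where $S\cup T\neq V$. Then it is determined by $(u(x),x_{S\cap T})$. We will use this to remove the dependence of a combination rule on every attribute, leaving only the level. The proofs are in Appendix B.2.

## 5 Formalizing Guarantees from Rankings

A particular Markov preference may be additive by accident. We want additivity to follow from the graph alone.

**Sufficiency.** A graph $G$ is *sufficient* if, for every choice of attribute spaces, every regular $u$ that satisfies (P) also satisfies (F).

Complete graphs are trivially sufficient. The graph with two vertices and no edge is not, as is well known from conjoint measurement.

## 6 Analysis of Interaction Graphs

### 6.1 Theoretical Guarantees from Rankings

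**Theorem 1.** *Let $G$ be a graph that is not complete.*

1. *Suppose that $\bar G$ is connected and not bipartite. Then (P), (G) and (F) are equivalent for every regular $u$. When they hold, $\varphi$ is continuous and is unique up to a positive affine map, and the terms $U_K$ can be chosen continuous.*
2. *Otherwise, there is a strictly increasing quadratic polynomial on $(0,\infty)^n$ that satisfies (G) but not (F).*

*In particular, $G$ is sufficient if and only if $\bar G$ is connected and not bipartite.*

The proof of part 1 uses the odd cycle twice. First, traversing a non-edge exchanges the two arguments of the combination rule, so an odd cycle forces the rule to be symmetric. This symmetry produces an additive scale near each alternative. Second, the rule is invariant under indifferent changes inside each $D_k$. The overlaps among these sets link all of $V$ when $\bar G$ is connected and not bipartite. The calculus then shows that all alternatives at a given level use the same scale.

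For monotone preferences, boundary points cause no difficulty.

**Corollary 1.** *Let $\bar G$ be connected and not bipartite. Let the $X_i$ be arbitrary nondegenerate real intervals, and let $u$ be continuous and strictly increasing in each attribute. Then (P) implies (F).*

### 6.2 Examples

**Chains with memory.** Join $i\ne j$ when $|i-j|\le m$. Then (F) reads

$$\varphi(u(x))=\sum_{t=1}^{n-m}r_t(x_t,\dots,x_{t+m}).$$

If $n\ge2m+3$, the vertices $1,m+2,n$ form a triangle in $\bar G$, and every vertex is joined in $\bar G$ to $1$ or to $n$. The graph is therefore sufficient. If $m+2\le n\le2m+2$, it is incomplete and is covered by two cliques, so it is not sufficient. For $m=0$ we recover Debreu's threshold of three attributes. For transition rewards ($m=1$) the threshold is five.

**Bounded degree.** Every graph with maximum degree $d$ and $n\ge2d+3$ vertices is sufficient. Indeed, a disconnected complement forces a vertex of degree at least $n/2$, and a bipartite complement forces a clique of size at least $n/2$.

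**The five-cycle.** Its complement is again a five-cycle, so it is sufficient. It has no three pairwise non-adjacent vertices, so there is no triple of independent attributes to which Debreu's three-attribute theorem could be applied.

### 6.3 Limitations and the Remaining Graphs

When $\bar G$ is bipartite, a preference can score each side separately and combine the two scores arbitrarily. For solvable preferences and connected $\bar G$, this is the only obstruction.

**Theorem 2.** *Let $\bar G$ be connected and bipartite, with nonempty sides $P$ and $Q$. Let $u$ be solvable and satisfy (P). Then (F) holds, or*

$$u(x)=F\big(a(x_P),\,b(x_Q)\big)$$

*for continuous real functions $a,b$ and a continuous $F$ that is strictly increasing in each argument.*

For example, a solvable Markov preference over four periods is a sum of transition rewards as soon as the ranking of the first two periods depends on the third.

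On any graph, additivity is restored by a cancellation axiom. We say that $u$ satisfies the **rectangle condition** if $F^x_{ik}$ and $F^y_{jl}$ agree on their common domain for all $x\sim y$ and all ordered non-edges $ik$, $jl$. In words, if three corners of one non-edge rectangle are indifferent to the corresponding corners of another, then so is the fourth.

**Theorem 3.** *For every graph and every regular $u$, (F) holds if and only if (P) and the rectangle condition hold.*

Debreu's theorem needs no hypothesis on indifference classes. Once attributes interact, some such hypothesis is necessary.

**Theorem 4.** *For every connected, incomplete graph $G$, there is a continuous $u$ that satisfies Assumption 1 and (G) but not (F).*

## 7 Conclusion

We characterized the graphs on which independence of rankings forces a clique-additive utility. On every incomplete graph of this kind, comparisons determine the utility up to its unit and origin. The calculus of Shu et al. (2020), applied to indifference classes, is what makes the scales found in different contexts agree.

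Several questions remain. Our assumptions exclude interior satiation points, so they do not cover the level sets of a unimodal density. We have not described all counterexamples on insufficient graphs. Finally, our guarantees concern exact rankings, and a version that tolerates approximate independence would be useful for learning from finitely many comparisons.

# Appendix

Appendix A compares our results with earlier axiomatizations and credits the tools we borrow. Appendix B contains all proofs.

## A Connections to Existing Results

**Earlier graphical axiomatizations assume more than independence of rankings.** Fishburn (1967) and Bacchus & Grove (1995) use preferences over lotteries. Engel & Wellman (2010) use preferences over differences. Both kinds of data supply a cardinal scale in advance. For rankings alone, Fishburn (1972) treats finite sets through a family of cancellation conditions. The closest work we know is that of Qin & Rommeswinkel (2024), who obtain forms such as $f(x,z)+g(y,z)$ from conditional independence together with a cancellation axiom. Our rectangle condition is in that tradition. Theorem 1 identifies exactly when such an axiom is redundant.

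**Classical separability theory concerns disjoint terms.** For smooth utilities, (P) is Leontief's (1947) condition that a marginal rate of substitution does not depend on a third attribute. Debreu (1960) and Gorman (1968) study sets $A$ that satisfy $C(A;V\setminus A)$. When $G$ is connected, (G) supplies no nonempty proper set of this kind. Their theorems may apply after fixing a separator, but they then give a separate scale for each value of the separator. Theorem 4 shows that these scales can disagree. For the edgeless graph, Debreu's regularity assumptions are weaker than ours, and we claim nothing new in that case.

**Borrowed tools.** The invariance calculus and its proof by zig-zag paths come from Shu et al. (2020). The union rule for rankings is a conditional version of part of Gorman's overlap theorem. The link between symmetric combination rules and the Thomsen condition is classical in web geometry (Blaschke & Bol, 1938). Chateauneuf & Wakker (1993) use connected indifference classes to glue ordinary additive representations. Our last step is the Möbius inversion proof (Grimmett, 1973) of the theorem of Hammersley & Clifford (1971).

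## B Proofs

We use one result without proof. It is the two-attribute theorem of Blaschke & Bol (1938) and Debreu (1960), in the form given in Wakker (1989, Chapter III).

**Hexagon Theorem.** *Let $W$ be an open real interval, and let $F:W^2\to\mathbb R$ be continuous and strictly increasing in each argument. Suppose that*

$$F(a_1,b_0)=F(a_0,b_1)\quad\text{and}\quad F(a_2,b_0)=F(a_1,b_1)=F(a_0,b_2)$$

*always imply $F(a_2,b_1)=F(a_1,b_2)$. Then there are continuous, strictly increasing functions $f,g,\varphi$ with $\varphi(F(a,b))=f(a)+g(b)$ on $W^2$.*

### B.1 Assumptions on the Preference

**Lemma 1.** *Monotone preferences and solvable preferences are regular.*

*Proof.* Assumption 1 is immediate in both cases. For Assumption 2, let $x\sim y$ agree outside $I\cup J$, and pick $p\in I\cap J$.

Suppose $u$ is solvable. Let $z$ equal $y$ on $I\setminus\{p\}$ and equal $x$ outside $I$, and choose $z_p$ so that $z\sim x$. Then $x,z,y$ is the required chain.

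Suppose $u$ is monotone. Fix the attributes outside $I\cup J$, and identify the remaining box with $\mathbb R^{I\cup J}$ by increasing homeomorphisms of the axes. Let $Z$ be the set of points of this box at level $u(x)$.

For any $z$, the point $z+s\mathbf 1$ dominates $x$ for large $s$ and is dominated by $x$ for very negative $s$. So there is a unique $s(z)$ with $z+s(z)\mathbf 1\in Z$. The function $s(z)$ is continuous because $u$ is continuous and strictly increasing. Thus $Z$ is a continuous image of $\mathbb R^{I\cup J}$ and is connected.

Forgetting coordinate $p$ maps $Z$ bijectively onto a connected set $Z'$. This set is open, because the inequalities $u(z[\xi^-])<u(x)<u(z[\xi^+])$, with $\xi^\pm\in X_p$, persist under small changes of $z$. Any two points of an open connected subset of Euclidean space are joined inside it by finitely many single-coordinate changes. Lift such a chain to $Z$. Each step changes at most $p$ and one other attribute, so it stays inside $I$ or inside $J$. ∎

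### B.2 Calculus on Indifference Classes

In B.2–B.6, $u$ is regular, except in the proof of Corollary 1.

**Proposition 1.** *The four rules of Section 4 hold.*

*Proof.* For the union of contexts, change the attributes in $B$ first and those in $B'\setminus B$ second. For the union of invariances, note that $h$ is constant along the chain given by Assumption 2.

For the union of rankings, write alternatives as $(a,b,c)$ with $a$ indexed by $A\cup A'$, and fix $b,b',c$. If $(a,b,c)\sim(a',b,c)$, join them by a chain of indifferent alternatives with steps inside $A$ or inside $A'$. By hypothesis, every step remains an indifference after $b$ is replaced by $b'$. Hence there is a function $\tau$ on the range of $u(\cdot,b,c)$, which is an interval, such that

$$u(a,b',c)=\tau(u(a,b,c))\quad\text{for all }a.$$

Pick $p\in A$. By $C(A;B)$, the function $\tau$ is strictly increasing on each open interval $L_p(a,b,c)$. These intervals cover its domain, so $\tau$ is strictly increasing. This is $C(A\cup A';B)$.

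Finally, assume (P), and let $A,B$ be disjoint nonempty sets with no edge between them. Fix $p\in A$. For each $k\in B$, the union of the pairs $\{p,j\}$, $j\in A$, gives $C(A;\{k\})$. The union of contexts then gives $C(A;B)$. ∎

**Lemma 2.** *Let $\bar G$ be connected, with at least two vertices, and suppose that $R(D_k;h)$ holds for every $k$. Fix a vertex $v$, and let $A$ be the set of vertices joined to $v$ by a walk of even length in $\bar G$. Then $R(A;h)$ holds.*

*Proof.* The vertex $v$ lies in some $D_k$, so $R(\{v\};h)$ holds. Let $M$ be a maximal set that contains $v$ and satisfies $R(M;h)$. By the union of invariances, every $D_k$ that meets $M$ is contained in $M$. Along an even walk $v=v_0,k_1,v_1,k_2,v_2,\dots$ we have $v_{s-1},v_s\in D_{k_s}$. So every $v_s$ lies in $M$, and $A\subseteq M$. ∎

In a connected non-bipartite graph, any two vertices are joined by an even walk, since a detour around an odd cycle changes the parity. In that case $A=V$. In the bipartite case, $A$ is the side containing $v$.

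### B.3 Combination Rules

In B.3 and B.4 we assume (P), and hence (G).

**Lemma 3.** *The rule $F=F^x_{ik}$ in (1) is well defined, continuous, and strictly increasing in each argument. It satisfies*

$$F^x_{ki}(b,a)=F^x_{ik}(a,b). \tag{2}$$

*If $y=x[\xi,\eta]$ with $u(x[\xi])=a$ and $u(x[\eta])=b$, then for all $(a',b')$ in the domain of $F$,*

$$F^y_{ik}\big(F(a',b),\,F(a,b')\big)=F(a',b'). \tag{3}$$

We say that such a $y$ *represents* $(a,b)$.

*Proof.* By $C(\{i\};\{k\})$,

$$u(x[\xi])\ge u(x[\xi'])\iff u(x[\xi,\eta])\ge u(x[\xi',\eta]).$$

The same holds with $i$ and $k$ exchanged. So $F$ is well defined and strictly increasing in each argument.

For $b=u(x[\eta])$, the increasing function $F(\cdot,b)$ maps the interval $L_i(x)$ onto the interval $L_i(x[\eta])$, so it is continuous. The same holds for $F(a,\cdot)$. A function on an open rectangle that is increasing and continuous in each argument is jointly continuous.

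Equation (2) is immediate. Equation (3) is (1) at $y$, because $y[\xi']=x[\xi',\eta]$, $\;y[\eta']=x[\xi,\eta']$ and $y[\xi',\eta']=x[\xi',\eta']$. ∎

**Lemma 4.** *Let $x\sim y$ agree outside $D_k$, and let $i,j\in D_k$. Then $F^x_{ik}=F^y_{jk}$ on the intersection of their domains.*

*Proof.* Let $(a,b)$ lie in both domains. Change attribute $i$ of $x$ to obtain $x'$ at level $a$. Change attribute $j$ of $y$ to obtain $y'$ at level $a$. Choose $\eta\in X_k$ with $u(x[\eta])=b$.

The alternatives $x,y,x',y'$ all agree outside $D_k$. So $C(D_k;\{k\})$ gives $y[\eta]\sim x[\eta]$ and $y'[\eta]\sim x'[\eta]$. The first relation says that $u(y[\eta])=b$. The second then gives

$$F^y_{jk}(a,b)=u(y'[\eta])=u(x'[\eta])=F^x_{ik}(a,b).\qquad∎$$

Let $L(x)=\bigcap_iL_i(x)$, an open interval containing $u(x)$. By the *germ* of $F^x_{ik}$ we mean its germ at the point $(u(x),u(x))$.

**Proposition 2.** *If $\bar G$ is connected and not bipartite, then:*

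*(a) every $F^x_{ik}$ is symmetric on $L(x)^2$;*

*(b) the germ of $F^x_{ik}$ depends only on $u(x)$, and not otherwise on $x$, $i$ or $k$.*

*Proof.* Fix $x$. By Lemma 4 with $y=x$, the restriction of $F^x_{ik}$ to $L(x)^2$ is the same for all $i\in D_k$. Call it $F_k$. By (2), $F_k(a,b)=F_i(b,a)$ for every non-edge $ik$. Hence $F_k=F_l$ whenever $k$ and $l$ are joined by an even walk in $\bar G$, which is always the case. So all $F_k$ are equal, and their common value is symmetric. This proves (a).

Let $h(x)$ be the germ of this common value. Lemma 4 gives $R(D_k;h)$ for every $k$. Lemma 2 then gives $R(V;h)$, which is (b). ∎

### B.4 From a Common Rule to an Additive Scale

**Lemma 5.** *A function $U:X\to\mathbb R$ is a sum of clique terms if and only if*

$$U(x[\xi,\eta])-U(x[\xi])-U(x[\eta])+U(x)=0 \tag{4}$$

*for all $x$, all non-edges $ik$, and all $\xi\in X_i$, $\eta\in X_k$. If $U$ is continuous, the terms can be chosen continuous.*

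*Proof.* Each clique term omits $i$ or $k$, so it satisfies (4). Conversely, fix $o\in X$ and define, for every $K\subseteq V$,

$$U_K(x_K)=\sum_{J\subseteq K}(-1)^{|K\setminus J|}\,U(x_J,o_{V\setminus J}).$$

Möbius inversion gives $U=\sum_KU_K$. If $K$ contains a non-edge $ik$, group the terms of $U_K$ according to $J\setminus\{i,k\}$. Each group vanishes by (4). ∎

**Proposition 3.** *Let $G$ be any incomplete graph, and suppose that conclusions (a) and (b) of Proposition 2 hold. Then (F) holds with continuous $\varphi$ and $U_K$. Every strictly increasing function that witnesses (F) is a positive affine function of $\varphi$.*

*Proof.* Let $\Phi_s$ be the common germ at level $s$. We say that a strictly increasing function $\varphi$ *linearizes* $\Phi_s$ if

$$\varphi(\Phi_s(p,q))=\varphi(p)+\varphi(q)-\varphi(s)\quad\text{for all }p,q\text{ near }s.$$

A *scale* is a continuous, strictly increasing function on an open subinterval of $u(X)$ that linearizes $\Phi_s$ for every $s$ in its domain.

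**Step 1: every level lies in the domain of a scale.** Fix $x$ and a non-edge $ik$, and put $t=u(x)$ and $F=F^x_{ik}$. Let $Y_i\subseteq X_i$ be the image of a path from a value that lowers $u(x)$ to a value that raises it. Define $Y_k$ likewise. The set

$$Y=\{x[\xi,\eta]:\xi\in Y_i,\ \eta\in Y_k\}$$

is compact, and it contains a representative of every $(a,b)$ near $(t,t)$.

For each $y\in Y$ and each attribute $l$, Assumption 1 gives $\zeta^\pm\in X_l$ with $u(y[\zeta^-])<u(y)<u(y[\zeta^+])$. Both gaps stay bounded away from zero on a neighborhood of $y$. By compactness, there is $\delta>0$ such that

$$(u(y)-\delta,\ u(y)+\delta)\subseteq L(y)\qquad\text{for all }y\in Y.$$

Choose an open interval $W\ni t$ so small that every point of $W^2$ has a representative in $Y$, and $F$ varies by less than $\delta$ on $W^2$.

Suppose that, with all arguments in $W$,

$$F(a_1,b_0)=F(a_0,b_1)=s_1,\qquad F(a_2,b_0)=F(a_0,b_2)=s_2 .$$

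Let $y\in Y$ represent $(a_0,b_0)$. Then $s_1,s_2\in L(y)$, so (3) and (a) give

$$F(a_1,b_2)=F^y_{ik}(s_1,s_2)=F^y_{ik}(s_2,s_1)=F(a_2,b_1).$$

This is the Thomsen condition, and it contains the hypothesis of the Hexagon Theorem. So $\varphi(F(a,b))=f(a)+g(b)$ on $W^2$, where $\varphi$ is continuous and strictly increasing on the open interval $F(W^2)$. This interval contains $F(t,t)=t$.

Now let $s=F(a,b)$ with $(a,b)\in W^2$, and let $y$ represent $(a,b)$. As $(a',b')$ ranges over $W^2$, the pair $(p,q)=(F(a',b),F(a,b'))$ covers a neighborhood of $(s,s)$. By (3),

$$\varphi(F^y_{ik}(p,q))=f(a')+g(b')=\varphi(p)+\varphi(q)-\varphi(s).$$

By (b), the germ of $F^y_{ik}$ is $\Phi_s$. Hence $\varphi$ is a scale.

**Step 2: scales glue.** Let $\varphi$ be a scale, and let a strictly increasing $\psi$ linearize $\Phi_s$ at a point $s$ of its domain. Put $c=\varphi(s)$ and $\theta(v)=\psi(\varphi^{-1}(c+v))-\psi(s)$. Then $\theta$ is increasing, and $\theta(v+w)=\theta(v)+\theta(w)$ for all small $v,w$. So $\theta$ is linear near $0$.

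A locally affine function on an interval is affine. Thus two scales with overlapping domains differ on the overlap by a positive affine map, and they merge after one of them is rescaled. Fix one scale and take the union of all scales that extend it. The result is a scale with maximal domain. By Step 1, this domain has no endpoint inside the open interval $u(X)$. We obtain a scale $\varphi$ on all of $u(X)$.

**Step 3: the global scale is additive.** Fix any $x$ and any non-edge $ik$, and put $H=\varphi\circ F^x_{ik}$. Let $(a,b)$ be a point of its domain. By (3), and because $\varphi$ linearizes every germ,

$$H(a',b')=H(a',b)+H(a,b')-H(a,b)\qquad\text{for }(a',b')\text{ near }(a,b).$$

So every point of the domain has a neighborhood in which the alternating sum of $H$ over the corners of each rectangle vanishes. Any compact rectangle in $L_i(x)\times L_k(x)$ can be subdivided into rectangles lying in such neighborhoods, and alternating sums add under subdivision. Hence all alternating sums vanish. This is (4) for $U=\varphi\circ u$, and Lemma 5 gives (F).

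**Step 4: uniqueness.** If $\psi$ witnesses (F), then $\psi\circ u$ satisfies (4), so $\psi$ linearizes every $\Phi_s$. By Step 2, $\psi$ is a positive affine function of $\varphi$. ∎

### B.5 Guarantees from Rankings

**Proof of Theorem 1, part 1.** Combine Propositions 1, 2 and 3 with the implications (F) $\Rightarrow$ (G) $\Rightarrow$ (P). ∎

**Proof of Corollary 1.** By Lemma 1, Theorem 1 applies on the interior $X^\circ$. It gives a continuous $\varphi$ on the open interval $u(X^\circ)$ such that $U=\varphi\circ u$ satisfies (4) on $X^\circ$. By strict monotonicity, the only points of $X$ whose level lies outside this interval are the bottom and top corners of $X$, when they exist.

Let $z$ be such a corner. Fix a non-edge $ik$ and interior values $\xi\in X_i$, $\eta\in X_k$. None of $z[\xi]$, $z[\eta]$, $z[\xi,\eta]$ is a corner, so $U$ is finite and continuous at these points. Letting $x\to z$ in (4) shows that $\varphi$ has a finite limit at $u(z)$. Thus $\varphi$ extends to a continuous, strictly increasing function on $u(X)$. Equation (4) extends to $X$ by continuity, and Lemma 5 applies. ∎

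**Proof of Theorem 3.** Under (F), equation (4) gives

$$\varphi(F^x_{ik}(a,b))=\varphi(a)+\varphi(b)-\varphi(u(x)),$$

which implies the rectangle condition. Conversely, assume (P) and the rectangle condition. There is nothing to prove if $G$ is complete. Otherwise, the rectangle condition gives (b) directly. Taking $y=x$ and $(j,l)=(k,i)$ and using (2) gives (a). Proposition 3 now applies. ∎

### B.6 Bipartite Complements

**Proof of Theorem 2.** Put $W=u(X)$. By solvability, every combination rule is defined on $W^2$ and is a bijection of $W$ in each argument.

Consider non-edges $ik$ with $i\in P$ and $k\in Q$. By Lemma 4 and (2), the rule $F^x_{ik}$ is the same for two such non-edges that share an endpoint. Since $\bar G$ is connected, it is the same for all of them. Call it $F^x$. Lemma 4 and (2) also show that $h(x)=F^x$ satisfies $R(D_l;h)$ for every $l$. Lemma 2 gives $R(P;h)$ and $R(Q;h)$.

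We first prove the following.

> $(*)$ If $y$ agrees with $x$ outside $P$, then $F^y$ is determined by $F^x$ and $u(y)$. The same holds with $Q$ in place of $P$.

Choose $i\in P$ and $\xi\in X_i$ with $x[\xi]\sim y$. Then $F^y=F^{x[\xi]}$ by $R(P;h)$. The point $x[\xi]$ represents $(u(y),u(x))$, so (3) gives

$$F^y\big(s,\,F^x(u(y),s')\big)=F^x(s,s')\qquad\text{for all }s,s'\in W.$$

This determines $F^y$. The argument for $Q$ is symmetric.

Fix $o\in X$ and a non-edge, and put $F=F^o$ and $t=u(o)$. Let $F_{a,b}$ be the rule of an alternative that represents $(a,b)$. By (3), it does not depend on the representative. We say that $x$ has *coordinates* $(a,b)$ if $u(x)=F(a,b)$ and $F^x=F_{a,b}$.

Suppose that $x$ has coordinates $(a,b)$ and that $y$ agrees with $x$ outside $P$. Let $a'$ solve $F(a',b)=u(y)$. Choose representatives of $(a,b)$ and $(a',b)$ that agree outside $P$, and apply $(*)$ both to this pair and to $x,y$. It follows that $y$ has coordinates $(a',b)$. Symmetrically, a change inside $Q$ allows the first coordinate to be kept. Since $o$ has coordinates $(t,t)$, every alternative has coordinates.

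Coordinates need not be unique. Write $a\equiv_1a'$ if $F_{a,b}=F_{a',b'}$ for some $b,b'$ with $F(a,b)=F(a',b')$. By $(*)$ for $Q$, the equality then holds for all such $b,b'$, so $\equiv_1$ is an equivalence relation. Define $\equiv_2$ on second coordinates in the same way. Then

$$F(a,b)=F(a',b')\quad\text{implies}\quad\big(a\equiv_1a'\iff F_{a,b}=F_{a',b'}\iff b\equiv_2b'\big). \tag{5}$$

Write alternatives as $(p,q)$, with $p$ indexed by $P$ and $q$ by $Q$. Put $a(p)=u(p,o_Q)$ and $b(q)=u(o_P,q)$, and define $\alpha(p,q)$ by

$$F(\alpha(p,q),\,b(q))=u(p,q).$$

The function $\alpha$ is continuous, because $F$ is continuous and strictly increasing. Also $\alpha(p,o_Q)=a(p)$.

Moving from $o$ to $(p,q)$ through $(p,o_Q)$ gives coordinates whose first entry is $a(p)$. Moving through $(o_P,q)$ gives the coordinates $(\alpha(p,q),b(q))$. Hence $\alpha(p,q)\equiv_1a(p)$. If $\alpha(p,q)=a(p)$ for all $p,q$, we have the second alternative of the theorem.

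Otherwise, some $\alpha(p,\cdot)$ is nonconstant on a connected space, so one $\equiv_1$-class contains an open interval $A$. Given any $b\in W$, choose $a\in A$. As $a'$ ranges over $A$, the solutions $b'$ of $F(a',b')=F(a,b)$ fill a neighborhood of $b$. By (5), all of them are $\equiv_2$-equivalent to $b$. So the $\equiv_2$-classes are open, and since $W$ is connected there is only one. By (5) again, $F_{a,b}$ depends only on $F(a,b)$.

Now suppose that $F(a_1,b_0)=F(a_0,b_1)$ and $F(a_2,b_0)=F(a_1,b_1)=F(a_0,b_2)=s$. Equation (3) gives

$$F(a_2,b_1)=F_{a_1,b_0}(s,s)=F_{a_0,b_1}(s,s)=F(a_1,b_2).$$

The Hexagon Theorem gives $\varphi(F(a,b))=f(a)+g(b)$ on $W^2$. Every alternative has coordinates, so (3) yields

$$\varphi(F^x(s,s'))=\varphi(s)+\varphi(s')-\varphi(u(x))\qquad\text{for all }x,s,s'.$$

This is (4) for $\varphi\circ u$, and (F) follows from Lemma 5. ∎

### B.7 Impossibility Results

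**Proof of Theorem 1, part 2.** The graph $\bar G$ has an edge, and it is bipartite or disconnected. In the first case, let $P,Q$ be the sides of a bipartition. In the second, let $P$ be a component containing an edge and let $Q=V\setminus P$. On $(0,\infty)^n$, define

$$u(x)=H\Big(\sum_{i\in P}x_i,\ \sum_{i\in Q}x_i\Big),\qquad H(a,b)=a(a+b).$$

This function is strictly increasing, hence regular.

Let $A,B$ be disjoint nonempty sets with no edge of $G$ between them. Every vertex of $A$ is joined in $\bar G$ to every vertex of $B$, so in both cases $A\subseteq P$ or $A\subseteq Q$. Changes inside $A$ are then ranked by $\sum_{i\in A}x_i$, whatever the other attributes are. So (G) holds. Suppose that (F) holds with a function $\varphi$.

*Bipartite case.* Take a non-edge $ik$ with $i\in P$ and $k\in Q$, and fix the other attributes at values whose sum is less than $1$. By (4), $\varphi(H(a,b))=f(a)+g(b)$ for $a,b\ge1$. We have

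$$H(2,1)=6=H(1,5),\qquad H(3,1)=12=H(1,11).$$

Hence $f(2)-f(1)=g(5)-g(1)$ and $f(3)-f(1)=g(11)-g(1)$, so $f(2)+g(11)=f(3)+g(5)$. But $H(2,11)=26$ and $H(3,5)=24$, contradicting the injectivity of $\varphi$.

*Disconnected case.* Take a non-edge inside $P$ and increase both of its attributes by $d>0$. By (4),

$$\varphi(H(a,b))+\varphi(H(a+2d,b))=2\varphi(H(a+d,b)).$$

We have $H(3,1)=12=H(1,11)$ and $H(6,1)=42=H(3,11)$. So $\varphi$ takes the same value at $H(4.5,1)=24.75$ and at $H(2,11)=26$, which is again a contradiction. ∎

**Proof of Theorem 4.** Let $X_i=\mathbb R\times(0,1)$, with points $(z_i,w_i)$. Define the clique-additive function

$$U=\sum_iw_i-2nE(z),\qquad E(z)=\sum_i(z_i^2-1)^2+\sum_{ij\text{ an edge of }G}(z_i-z_j)^2 .$$

If $U>0$, then $E<1/2$. This forces $|z_i|>1/2$ for all $i$, and $|z_i-z_j|<1$ along every edge. Since $G$ is connected, all $z_i$ then have the same sign. So $\{U>0\}$ is the disjoint union of two open sets $O_+$ and $O_-$, according to that sign.

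Put $u=U^2$ on $O_+$ and $u=U$ elsewhere. This function is continuous, because $U=0$ on the boundary of $O_+$.

Two alternatives that share an attribute value cannot lie one in $O_+$ and the other in $O_-$. Hence $u$ and $U$ rank any such pair in the same way. When $B\ne\varnothing$, the condition $C(A;B)$ compares only such pairs, and when $B=\varnothing$ it is trivial. Assumption 1 also compares only such pairs. Since $U$ satisfies (G) and is strictly increasing in each $w_i$, the function $u$ satisfies (G) and Assumption 1.

Suppose that (F) holds, and apply (4) to equal increments of $w_i$ and $w_k$ for a non-edge $ik$. At $z=(1,\dots,1)$, with $\sum_jw_j$ taking the values $0.1,\,0.2,\,0.3$, we get

$$\varphi(0.01)+\varphi(0.09)=2\varphi(0.04).$$

At $z=(-1,\dots,-1)$, with $\sum_jw_j$ taking the values $0.01,\,0.05,\,0.09$, we get

$$\varphi(0.01)+\varphi(0.09)=2\varphi(0.05).$$

So $\varphi(0.04)=\varphi(0.05)$, contradicting the injectivity of $\varphi$. ∎
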